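\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Average Cost Policy Improvement via a Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The use of proximal policy optimization for queueing network control
rests on a policy improvement bound of Dai and Gluzman for Markov
decision problems with countably many states, unbounded costs, and a
long-run average objective. The known proof builds the stationary
distribution of the new policy from a series of signed infinite
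matrices. We give a shorter proof that does without this construction.

The key is to solve the Poisson equation of the old policy with the tail
of its Lyapunov function as the cost. Outside a finite set, the solution
is superharmonic under both policies. The inequality for the old policy
shows that it is bounded below, and the inequality for the new policy
then makes it a Lyapunov function. The bound follows by averaging one
identity. The same proof gives a two-sided bound and shows that the new
policy again satisfies the drift condition.
\end{abstract}

{\small\textbf{\textit{Keywords:}} Policy Improvement Bound, Drift
Condition, Poisson Equation, Long-Run Average Cost}

\section{Introduction}

Trust region and proximal policy optimization
\cite{Schulman2015,Schulman2017} improve a control policy in small
steps. These methods are justified by \emph{policy improvement bounds},
which go back to \cite{Kakade2002} and say that the change in cost is at
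most a surrogate objective plus a second-order error. Queueing networks
add a difficulty. Their state space is infinite and their costs are
unbounded, so one must first rule out that the new policy is unstable or
has infinite average cost. Dai and Gluzman
\cite[Theorem~1]{DaiGluzman} obtained a bound for this setting that
assumes stability of the old policy only.

In this paper we give a simpler proof of their theorem, with the same
hypotheses and the same constant. The proof includes the stability of
the new policy. We write $P$ and $Q$ for the old and new transition
matrices, $\mu$ and $Z$ for the stationary distribution and fundamental
matrix of $P$, and $U=(Q-P)Z$. The theorem assumes that $P$ satisfies a
drift condition and that $U$ has weighted norm less than one.

The existing approach is by \emph{series expansion}. It obtains the new
stationary distribution as $\mu^T\sum_{k\ge0}U^k$. This formula is due
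to Schweitzer \cite{Schweitzer1968} for finite chains; see
\cite{Kartashov1996,Heidergott2003,Abbas2016} for infinite state spaces.
Once the formula is established, the quickest way to finish is to
estimate the terms with $k\ge2$. The work lies in establishing it. One
has to show that the series converges, that its sum has mass one, that
the sum is invariant under $Q$, and, since $U$ has entries of both
signs, that the sum is nonnegative. In \cite[Lemma~4]{DaiGluzman} the
authors verify the first three properties by computing with products of
infinite matrices. Nonnegativity needs a further argument, which is short
but is not given there. In \cite[Theorem~1]{Abbas2016} it is either
assumed or derived from an additional condition on $Q$.

Our approach is by \emph{Lyapunov functions}. It is well known that one
can prove stability of a perturbed chain by checking a drift condition
for it; see \cite{Roberts1998} and the discussion in \cite{Ferre2013}.
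The question is which function to use when all we know is the norm of
$U$. The closest earlier idea is due to Meyn \cite{Meyn1997}. He shows
that in exact policy iteration with a near-monotone cost, the relative
value function of one policy is bounded below and serves as a Lyapunov
function for the next. We borrow this idea. Here the new policy is not
greedy and the cost is not near-monotone, so we apply it to an
artificial cost: the old Lyapunov function, set to zero on a large finite
set. We have not found this construction in the literature.

The contributions of this paper are the following.
\begin{enumerate}
\item In Section~\ref{sec:main} we replace the series and its four
  verifications by two pointwise inequalities for one function
  (Lemma~\ref{lem:new}). The improvement bound then follows from three
  substitutions into one identity.
\item The proof needs only the classical facts of
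  Section~\ref{sec:drift}, which are already required to define the
  terms in the bound. It inverts no perturbed operator and uses no signed
  measures or dual norms.
\item The proof gives more than is stated in \cite{DaiGluzman}. The
  bound is two-sided, and the new policy inherits the drift condition,
  so the theorem can be applied again at the next iteration.
\end{enumerate}

\section{Control problems with a countable state space}\label{sec:model}

We work in the setting of \cite[Section~3.3]{DaiGluzman}. The state
space $\X$ is countable, the action space $\A$ is finite, and
$g:\X\to\R$ is the one-step cost. Each transition law $P(\cdot|x,a)$ has
finite support. A randomized stationary policy $\pi_\theta$,
$\theta\in\Theta$, has the transition matrix
\begin{align*}
P_\theta(x,y)=\sum_{a\in\A}\pi_\theta(a|x)P(y|x,a),
\end{align*}
which is assumed to be irreducible and aperiodic. Note that
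$P_\theta f(x)$ is a finite sum for any function $f$ and any state $x$.

We identify numbers with constant functions, and we write
$\mu^Tf=\sum_x\mu(x)f(x)$. Given $\V:\X\to[1,\infty)$, the weighted norms
of a function $f$ and of a matrix $M$ are
\begin{align*}
\|f\|_{\infty,\V}=\sup_{x\in\X}\frac{|f(x)|}{\V(x)},\qquad
\|M\|_\V=\sup_{x\in\X}\frac1{\V(x)}\sum_{y\in\X}|M(x,y)|\V(y).
\end{align*}
When both are finite, the triangle inequality gives the pointwise bound
\begin{align}\label{eq:norm}
|Mf|\le\|M\|_\V\,\|f\|_{\infty,\V}\,\V.
\end{align}

\section{Lyapunov function approach for policy improvement}
\label{sec:results}

In this section we first define the terms that appear in the bound. We
then state the stability lemma and the theorem.

\subsection{Drift condition and stationary distribution}\label{sec:drift}

A transition matrix $P$ satisfies the \emph{drift condition} with
\emph{Lyapunov function} $\V:\X\to[1,\infty)$ if
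\begin{align}\label{eq:drift}
P\V\le b\V+d\,\I_C
\end{align}
for some $b\in(0,1)$, $d\ge0$, and finite set $C\subset\X$ with
indicator $\I_C$. The next lemma is classical \cite{Meyn2009}. For
completeness, Appendix~\ref{sec:proofs} includes its standard proof.

\begin{lemma}\label{lem:drift}
If $P$ is irreducible and satisfies \eqref{eq:drift}, then it has a
unique stationary distribution $\mu$, and $\mu^T\V<\infty$.
\end{lemma}

Let $\Pi(x,y):=\mu(y)$. If $P$ is also aperiodic, then by
\cite[Theorem~16.0.1]{Meyn2009} there are $R<\infty$ and $r\in(0,1)$
such that
\begin{align}\label{eq:geo}
\|P^k-\Pi\|_\V\le Rr^k\quad\text{for all }k\ge0.
\end{align}
We use \eqref{eq:geo} only for the old policy, and only to know that the
series defining its fundamental matrix converges in the norm
$\|\cdot\|_\V$.

\subsection{Fundamental matrix and Poisson equation}\label{sec:poisson}

Suppose that $P_\eta$ satisfies \eqref{eq:drift}, and let $\mu_\eta$ be
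its stationary distribution. Its \emph{fundamental matrix} is
$Z_\eta:=\sum_{k\ge0}(P_\eta-\Pi_\eta)^k$. Since
$(P_\eta-\Pi_\eta)^k=P_\eta^k-\Pi_\eta$ for $k\ge1$, inequality
\eqref{eq:geo} gives $\|Z_\eta\|_\V<\infty$ and
\begin{align}\label{eq:Z}
Z_\eta f=\mu_\eta^Tf+\sum_{k=0}^\infty\big(P_\eta^kf-\mu_\eta^Tf\big)
\quad\text{whenever }\|f\|_{\infty,\V}<\infty.
\end{align}
For $f=g$, the series in \eqref{eq:Z} is by definition the
\emph{fundamental solution} $h_\eta$ of the Poisson equation. Thus
$h_\eta$ and $Z_\eta g$ differ by a constant.

For a second policy $\pi_\theta$ we define
\begin{align*}
U_{\theta,\eta}:=(P_\theta-P_\eta)Z_\eta,\qquad
D_{\theta,\eta}:=\|U_{\theta,\eta}\|_\V.
\end{align*}
By \eqref{eq:Z}, $Z_\eta$ fixes constants, so $U_{\theta,\eta}$ maps them
to zero. For $\|f\|_{\infty,\V}<\infty$ we have
\begin{align}
Z_\eta f-P_\eta Z_\eta f&=f-\mu_\eta^Tf,\label{eq:old}\\
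Z_\eta f-P_\theta Z_\eta f&=f-\mu_\eta^Tf-U_{\theta,\eta}f.\label{eq:new}
\end{align}
The Poisson equation \eqref{eq:old} follows by telescoping \eqref{eq:Z}.
Equation \eqref{eq:new} is \eqref{eq:old} with $U_{\theta,\eta}f$
subtracted from both sides.

\subsection{Stability and improvement guarantee for the new policy}
\label{sec:main}

Equation \eqref{eq:new} suggests a Lyapunov function for $P_\theta$. Let
$f$ equal $0$ on a large finite set and $\V$ outside it. Then
$\mu_\eta^Tf$ is small and $|U_{\theta,\eta}f|\le D_{\theta,\eta}\V$. If
$D_{\theta,\eta}<1$, the right side of \eqref{eq:new} is therefore at
least a positive multiple of $\V$ outside the finite set. This leads to
the following lemma, which is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:new}
Suppose that $P_\eta$ satisfies \eqref{eq:drift} and
$D_{\theta,\eta}<1$. Then $P_\theta$ satisfies the drift condition with
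a Lyapunov function $\W$ such that $\V\le\W\le K\V$ for some constant
$K$.
\end{lemma}

The next theorem contains Lemma~4 and Theorem~1 of \cite{DaiGluzman}.
Its proof, also in Appendix~\ref{sec:proofs}, averages \eqref{eq:new}
over the new stationary distribution.

\begin{theorem}\label{thm:main}
Suppose that $P_\eta$ satisfies \eqref{eq:drift}, $|g|\le\V$, and
$D_{\theta,\eta}<1$. Then $P_\theta$ has a unique stationary
distribution $\mu_\theta$, and $\mu_\theta^T\V<\infty$. The quantities
\begin{align*}
N_1(\theta,\eta)&:=\mu_\eta^T\big(g-\mu_\eta^Tg+P_\theta h_\eta-h_\eta\big),\\
N_2(\theta,\eta)&:=\frac{D_{\theta,\eta}^2}{1-D_{\theta,\eta}}\,
\big\|g-\mu_\eta^Tg\big\|_{\infty,\V}\,(\mu_\eta^T\V)
\end{align*}
are finite, and
\begin{align}\label{eq:bound}
\big|\mu_\theta^Tg-\mu_\eta^Tg-N_1(\theta,\eta)\big|\le N_2(\theta,\eta).
\end{align}
In particular,
$\mu_\theta^Tg-\mu_\eta^Tg\le N_1(\theta,\eta)+N_2(\theta,\eta)$.
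\end{theorem}

\begin{remark}
Since $|g|\le\V\le\W$, policy $\pi_\theta$ can serve as the old policy
in the next application of Theorem~\ref{thm:main}, with the size of the
next step measured in the $\W$-norm. Along any sequence of such steps,
the drift condition has to be checked for the initial policy only.
\end{remark}

\section{Conclusion}

This paper derived the policy improvement bound of \cite{DaiGluzman}
from the identity \eqref{eq:new}. Read pointwise, the identity supplies a
Lyapunov function for the new policy. Averaged, it gives the bound. The
new stationary distribution then exists for the same reason as the old
one, and no formula for it is needed.

The constants in the drift condition may deteriorate from one iteration
to the next. It would be useful to find step-size rules that keep them
under uniform control.

\appendix
\section*{Appendix}
\section{Proofs of the results in Section \ref{sec:results}}
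\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:drift}}]
Fix $x\in\X$ and let $\rho_n(y):=\frac1n\sum_{k=0}^{n-1}P^k(x,y)$.
Applying $P^k$ to \eqref{eq:drift} and summing over $k<n$ gives
\begin{align*}
1-b\le(1-b)\rho_n^T\V\le \V(x)/n+d\,\rho_n(C).
\end{align*}
Let $\rho$ be a pointwise limit of $\rho_n$ along a subsequence. Since
$C$ is finite, $d\,\rho(C)\ge1-b$, so $\rho\ne0$. Each entry of
$\rho_n^TP-\rho_n^T$ is at most $1/n$, so Fatou's lemma gives
$\rho^TP\le\rho^T$. It also gives $\rho^T\V\le d/(1-b)$. The vectors
$\rho^TP$ and $\rho^T$ have the same finite mass and hence are equal.
Normalizing $\rho$ gives $\mu$. An irreducible chain has at most one
stationary distribution.
\end{proof}

In the two remaining proofs we abbreviate $P=P_\eta$, $Q=P_\theta$,
$\mu=\mu_\eta$, $Z=Z_\eta$, $U=U_{\theta,\eta}$, $D=D_{\theta,\eta}$,
and $\|\cdot\|=\|\cdot\|_{\infty,\V}$.

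\begin{proof}[\textbf{Proof of Lemma \ref{lem:new}}]
Let $\delta:=(1-D)/2$. Since $\mu^T\V<\infty$, there is a finite
nonempty set $F\supset C$ such that $f:=\V\,\I_{\X\setminus F}$ satisfies
$\mu^Tf\le\delta$. Define
\begin{align*}
w:=Zf-\min_F Zf.
\end{align*}
Then $w\ge0$ on $F$. By \eqref{eq:norm}, $\|w\|<\infty$ and
$|Uf|\le D\V$. Outside $F$, equations \eqref{eq:old} and \eqref{eq:new}
give
\begin{align}
w-Pw&\ge\V-\delta\ge0,\label{eq:superP}\\
w-Qw&\ge\V-\delta-D\V\ge\delta\V.\label{eq:superQ}
\end{align}

First, \eqref{eq:superP} shows that $w\ge0$ everywhere. Indeed, let $c$
be the smallest nonnegative number with $-w\le c\V$ on $\X$. On $F$ we
have $-w\le0$. Outside $F$, by \eqref{eq:superP} and \eqref{eq:drift},
\begin{align*}
-w\le-Pw\le cP\V\le cb\V.
\end{align*}
Hence $c\le cb$, and so $c=0$.

Second, \eqref{eq:superQ} is the drift condition for
$\W:=w/\delta+\max_F\V$. Since $Qw\ge0$, it gives $w\ge\delta\V$ outside
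$F$, so $\W\ge\V$ on $\X$. Since $\|w\|<\infty$, we have $\W\le K\V$ for
some $K>1$. Therefore
\begin{align*}
Q\W\le\W-\V\le(1-1/K)\W\quad\text{outside }F,
\end{align*}
and $Q\W$ is bounded on the finite set $F$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
By Lemmas~\ref{lem:new} and~\ref{lem:drift}, $Q$ has a unique stationary
distribution $\nu=\mu_\theta$, and $\nu^T\V\le\nu^T\W<\infty$. If
$\|f\|<\infty$, then $Zf$ is $\nu$-integrable, so the left side of
\eqref{eq:new} has mean zero under $\nu$. This gives Schweitzer's
identity \cite{Schweitzer1968}
\begin{align}\label{eq:avg}
\nu^Tf=\mu^Tf+\nu^T(Uf).
\end{align}
Taking $f=\V$ gives $\nu^T\V\le\mu^T\V+D\,\nu^T\V$, that is,
$\nu^T\V\le\mu^T\V/(1-D)$. Taking $f=g$ and then $f=Ug$ gives
\begin{align*}
\nu^Tg-\mu^Tg=\nu^T(Ug)=\mu^T(Ug)+\nu^T\big(U(Ug)\big).
\end{align*}
By \eqref{eq:new}, $Ug=g-\mu^Tg+Qh_\eta-h_\eta$, so the first term on
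the right is $N_1(\theta,\eta)$. Since $Ug=U(g-\mu^Tg)$, two
applications of \eqref{eq:norm} bound the second term:
\begin{align*}
\big|\nu^T\big(U(Ug)\big)\big|
\le D^2\,\|g-\mu^Tg\|\,\nu^T\V\le N_2(\theta,\eta).
\end{align*}
This is \eqref{eq:bound}. Both $N_1$ and $N_2$ are finite because
$|g|\le\V$, $|Ug|\le D\V$, and $\mu^T\V<\infty$.
\end{proof}

\end{document}
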